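# Hybrid Lyapunov and Barrier Function-Based Control Among Overlapping Convex Obstacles with Shape-Independent Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid controllers built from Control Lyapunov Functions (CLFs) and half-space Control Barrier Functions (CBFs) remove deadlocks around a convex polytope. With several overlapping obstacles, a coarse polytopic fit can close the only passage to the goal, while a fine fit appears to require arbitrarily many barriers and jumps. We show that both numbers can be bounded without reference to shapes or clearances. For fully actuated systems without input bounds and $M$ known compact convex obstacles in $\mathbb R^n$, $n\ge2$, we construct a hybrid controller that safely stabilizes the goal from its entire connected component of the free space. For fixed $n$, it uses $O(M^n)$ half-space barriers, and this order is optimal. It makes at most $\min\{M^{O(n^2)},(3M)^{2M}\}$ jumps. Controllers that stay in one convex safe set between jumps can be forced to make $\Omega(M^n)$ jumps for fixed $n$, and $2^{\Omega(M)}$ when $n$ is unrestricted. In the plane, their optimal order is $M^2$. The design extends to smooth strict-feedback systems. For moving polytopes with constraints affine in time and state, and no speed limit, the optimal number of barriers is $\Theta(M^{n+1})$.

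## I. Introduction

Unsafe sets are rarely convex, but they are often unions of convex pieces. The pieces overlap, so together they form pockets, curved grooves and narrow tunnels. A controller can avoid each piece by staying in one half-space, and it can make progress by changing half-spaces from time to time. This paper determines how many half-spaces are needed if no feasible task is to be lost, and bounds the number of changes.

### A. Literature Review

CLF and CBF constraints are commonly combined in a quadratic program [1], which can create stable equilibria on the boundary of the safe set [2]. Hybrid CBFs resolve some of these deadlocks [3]. Matias and Silvestre [4] resolve them around any single bounded convex polytope by switching both the active half-space and the target point. Their bound on the number of jumps grows with the number of facets, and they leave multiple polytopes and time-varying unsafe sets for future work. Other hybrid designs treat several convex obstacles under separation assumptions [5], [6]. Sampling-based CLF-CBF planning covers more general environments, with probabilistic completeness [7].

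Chaining local controllers goes back to sequential composition [8]. Convex safe regions can be generated by separating hyperplanes [9] or from barrier functions [10], and trajectories can be optimized over a graph of such regions [11]. Completeness then depends on whether the chosen regions preserve the connectivity of the free space. An exact decomposition does preserve it, but $M$ polyhedra with $Q$ facets in total induce a subdivision of worst-case complexity $\Theta(M^{\lceil n/2\rceil}Q^{\lfloor n/2\rfloor})$ [12]. This is unbounded in $Q$ and does not cover curved obstacles.

The closest results come from combinatorial geometry. Pairwise disjoint compact convex sets in the plane can be enclosed in nonoverlapping polygons with $O(M)$ sides in total [13]. Kovalev [14] bounded the number of components of the complement of $M$ convex sets by $O(M^n)$. Aronov, Cheong, Dobbins and Goaoc [15] derived such a bound from the intersection pattern of the sets, using the nerve theorem and Alexander duality. Our Theorem 1 rests on the same topological principle. Polytopic enclosures that preserve empty intersections appear in [16], further properties of these complements are studied in [17], and intersection patterns are applied to evasion among moving sets in [18]. We know of no earlier bound on the number of convex regions needed to cross the free space that allows arbitrary overlaps and is independent of the shapes.

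### B. Paper Overview

Define

$$N=(n+1)\Big(2M+\max_{k\le n}\binom Mk\Big),\qquad J=\min\big\{2(N+1)^n,\ (3M)^{2M}\big\}.\tag{1}$$

For $M$ compact convex obstacles in $\mathbb R^n$, $n\ge 2$, we prove the following.

- Any two points connected in the free space remain connected after the obstacles are replaced by suitable enclosing polytopes with at most $N$ inequalities in total (Theorem 1).
- The points are joined by a chain of convex safe cells with at most $J$ transitions (Theorem 2). For polytopic obstacles, both results use only the original facets.
- For fully actuated systems without input bounds, this yields hybrid stabilization with the largest possible region of attraction (Theorems 3 and 4).
- With $M=nk+2$ and $k\ge2$, some environments require $nk^n$ inequalities and $k^n$ convex cells (Theorem 6).

Thus the barrier count has the optimal order in every fixed dimension. A separate construction gives the optimal order of jumps in the plane. For $n\ge3$, the exact order of the number of jumps is not determined here.

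Section II states the problem. Sections III and IV present the controller and its extension by backstepping. Section V treats moving obstacles, Section VI gives the lower bounds, and Section VII concludes.

### C. Notation

We write $[M]=\{1,\dots,M\}$ and $s_+=\max\{s,0\}$. The probability simplex in $\mathbb R^M$ is $\Delta$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a matrix with full row rank, $G^\dagger=G^\top(GG^\top)^{-1}$. To *normalize* nonnegative numbers is to divide them by their sum. Index sets $I\subseteq[M]$ are nonempty.

## II. Preliminaries and Problem Statement

Consider the system

$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad n\ge2,\tag{2}$$

where $f$ and $G$ are locally Lipschitz and $G(x)$ has full row rank everywhere. The obstacles $\mathcal O_1,\dots,\mathcal O_M$ are nonempty compact convex sets. Put

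$$\mathcal O=\bigcup_i\mathcal O_i,\qquad \mathcal O_I=\bigcap_{i\in I}\mathcal O_i,\qquad \mathcal C=\mathbb R^n\setminus\mathcal O.$$

The goal is $\bar x\in\mathcal C$, and $\mathcal C_*$ is its connected component in $\mathcal C$.

### A. Barriers, Modes and Libraries

A *barrier* is an affine function with unit gradient. Each obstacle is described by a family $\mathcal H_i$ of barriers:

$$\mathcal O_i=\{x:h(x)\le0\text{ for all }h\in\mathcal H_i\}.$$

The family may be finite, such as the facets of a polytope, or infinite, such as all barriers that are nonpositive on $\mathcal O_i$.

**Definition 1 (Mode).** A mode $q$ selects one barrier $h_{q,i}\in\mathcal H_i$ for each obstacle, in such a way that the *cell*

$$\mathcal C_q=\{x:h_{q,i}(x)>0\text{ for all }i\in[M]\}$$

is nonempty. An *itinerary of length* $\ell$ is a sequence of modes $q_0,\dots,q_\ell$ in which consecutive cells intersect.

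Cells are open and convex, and their union is $\mathcal C$. Two cells from a given collection are joined by an itinerary in that collection exactly when they lie in the same component of its union.

**Definition 2 (Library).** A library $\mathcal L$ consists of finite sets $\mathcal L_i\subseteq\mathcal H_i$ such that each polyhedron

$$\mathcal P_i=\{x:H_i(x)\le0\},\qquad H_i=\max_{h\in\mathcal L_i}h,$$

is bounded. Its size is $\sum_i|\mathcal L_i|$. Write $\mathcal P_I=\bigcap_{i\in I}\mathcal P_i$ and $\mathcal C(\mathcal L)=\mathbb R^n\setminus\bigcup_i\mathcal P_i$. The library is *faithful to order* $k$ if $\mathcal O_I=\emptyset$ implies $\mathcal P_I=\emptyset$ whenever $|I|\le k$.

We have $\mathcal O_i\subseteq\mathcal P_i$, and $\mathcal C(\mathcal L)$ is the union of the cells whose barriers belong to $\mathcal L$. Adding barriers preserves faithfulness.

### B. Classical Tools

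We use the following facts. See [19] for the first two and [20] for the third.

**(F1)** By Steinitz's theorem, a set that positively spans $\mathbb R^n$ has a positively spanning subset with at most $2n$ elements. Hence at most $2n$ barriers of $\mathcal H_i$ define a bounded polyhedron. Fix such *bounding barriers* for each $i$.

**(F2)** If $\mathcal O_I=\emptyset$, compactness and Helly's theorem give at most $n+1$ barriers of the obstacles in $I$ that are never simultaneously nonpositive. Fix such a *certificate* for $I$, recording the obstacle to which each barrier belongs. Moreover, if finitely many affine functions are never simultaneously nonpositive, their maximum has a positive lower bound.

**(F3)** Let $X$ be a compact subset of a finite union of hyperplanes in $\mathbb R^n$. Its covering dimension is at most $n-1$. Thus every finite open cover of $X$ has a subordinate partition of unity with at most $n$ functions nonzero at any point.

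We also use the Brouwer degree [21]. It equals one for the identity at an interior point, vanishes when there is no solution, and is invariant under homotopies with no solution on the boundary.

### C. Illustrative Example

Suppose that the only exit from a planar room lies between two discs at distance $\delta$. A fit of fixed accuracy can close the exit as $\delta\to0$. Two parallel tangent lines keep it open for every $\delta>0$, and they form a certificate for the pair. In $\mathbb R^3$, three obstacles can overlap pairwise and still surround a tunnel, which calls for a certificate for the triple. We will show that groups of more than $n$ obstacles never need to be examined.

### D. Problem Statement

*Problem 1.* Design a hybrid controller for (2) that keeps the state in $\mathcal C$ and asymptotically stabilizes $\bar x$ from all of $\mathcal C_*$. Its numbers of barriers and jumps must be bounded in terms of $M$ and $n$ alone.

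*Problem 2.* Extend the design to systems

$$\dot z_j=f_j(z_0,\dots,z_j)+G_j(z_0,\dots,z_j)z_{j+1},\qquad j=0,\dots,r,\tag{3}$$

where $z_0=x$, $z_{r+1}=u$, all $f_j$ and $G_j$ are smooth, and every $G_j$ has full row rank everywhere.

No larger region of attraction is possible, because a safe trajectory cannot leave its component of $\mathcal C$.

## III. Hybrid Control Solution

We first select the barriers, then bound the length of an itinerary, and finally design the feedback. The first two steps share one argument. If a selection of barriers enclosed a point behind an artificial wall, we could deform that wall into the true obstacles, and the point would already have been enclosed.

### A. A Separation Lemma

For each $I$, choose $p_I\in\mathcal O_I$ if this set is nonempty, and put $p_I=0$ otherwise. Let $\eta=1/(2M^2)$. For $\theta\in\Delta$, define

$$w_I(\theta)=\min_{i\in I}\theta_i-\max_{i\notin I}\theta_i,\qquad g(\theta)=\frac{\sum_I(w_I(\theta)-\eta)_+\,p_I}{\sum_I(w_I(\theta)-\eta)_+},$$

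where a maximum over no indices is zero.

Sort the coordinates of $\theta$ in decreasing order. The values of $w_I$ on the $M$ initial segments sum to $\max_i\theta_i\ge1/M$, so one of them exceeds $\eta$. Thus $g$ is well defined and continuous.

Call $\theta$ *consistent* if $\mathcal O_I\ne\emptyset$ whenever $w_I(\theta)>\eta$. Every such $I$ contains all indices that maximize $\theta_i$. Convexity therefore gives

$$\theta\text{ consistent and }\theta_i=\max_j\theta_j\quad\Longrightarrow\quad g(\theta)\in\mathcal O_i.\tag{4}$$

Every such $I$ also lies in the support of $\theta$. Hence $\theta$ is consistent if the obstacles in its support have a common point.

**Lemma 1.** *Let $a,b$ lie in the same component of $\mathcal C$. Let $q,q'$ be modes with $h_{q,i}(a)\ge\varepsilon$ and $h_{q',i}(b)\ge\varepsilon$ for all $i$, where $\varepsilon>0$. Let $\Omega$ be a bounded open set containing exactly one of $a,b$. Then there is no continuous map $T:\partial\Omega\times\Delta\to\Delta$ such that every solution of $\theta=T(x,\theta)$ satisfies both of the following:*

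1. *$h_{q,i}(x)<\varepsilon$ and $h_{q',i}(x)<\varepsilon$ whenever $\theta_i>0$;*
2. *$\theta$ is consistent.*

*Proof.* Suppose that $T$ exists. By symmetry, assume $a\in\Omega$. Extend $T$ to a continuous map $\overline\Omega\times\Delta\to\Delta$, using Tietze's theorem and the nearest-point projection onto $\Delta$. Precomposing with that projection defines $T$ and $g$ for all $\theta$ in the affine hull of $\Delta$, which we identify with $\mathbb R^{M-1}$.

Let $U$ be an open ball in this space containing $\Delta$. On the closure of $D=\Omega\times U$, consider

$$\Phi_{s,y}(x,\theta)=\big((1-s)x+s\,g(\theta)-y,\ \ \theta-T(x,\theta)\big),\qquad s\in[0,1].$$

Every zero has $\theta\in\Delta\subset U$. A zero on $\partial D$ must therefore have $x\in\partial\Omega$ and satisfy conditions 1 and 2. For such a zero, let $i$ maximize $\theta_i$. By (4), $g(\theta)\in\mathcal O_i$.

This excludes boundary zeros when $s=1$ and $y\in\mathcal C$. It also excludes them for every $s$ when $y=a$, because $h_{q,i}$ is less than $\varepsilon$ at both $x$ and $g(\theta)$ but is at least $\varepsilon$ at $a$. The case $y=b$ is identical.

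Moving $y$ along a path from $a$ to $b$ in $\mathcal C$, homotopy invariance gives

$$\deg\Phi_{0,a}=\deg\Phi_{1,a}=\deg\Phi_{1,b}=\deg\Phi_{0,b},$$

where the degrees are taken on $D$ at zero. The last degree is zero because $b\notin\Omega$.

To compute the first, deform $T$ linearly to a constant $\theta^0\in\Delta$. All zeros along this deformation have $x=a$ and $\theta\in\Delta$, so none lies on $\partial D$. The final map is $(x-a,\theta-\theta^0)$, which has degree one. This is a contradiction. ∎

The set $\Omega$ will arise as follows. Suppose that an open set $\mathcal S$ with bounded complement contains $a$ and $b$ in different components. Since $n\ge2$, at least one of these components is bounded. Taking it as $\Omega$ gives $\partial\Omega\cap\mathcal S=\emptyset$.

### B. Barrier Selection

**Theorem 1 (Lossless Polytopic Fit).** *For $M$ compact convex obstacles in $\mathbb R^n$, $n\ge2$, the following hold.*

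*(a) If $\mathcal L$ is faithful to order $n$, any two points of $\mathcal C(\mathcal L)$ that are connected in $\mathcal C$ are connected in $\mathcal C(\mathcal L)$.*

*(b) If $\mathcal L$ is faithful to order $n+1$, every component of $\mathcal C$ also meets $\mathcal C(\mathcal L)$.*

*(c) There is a library $\mathcal L^0$, faithful to order $n$, of size at most $N-2M$.*

*Proof.* By (F2), for all sufficiently small $\varepsilon>0$ and all $x$ and $I$,

$$H_i(x)<\varepsilon\text{ for all }i\in I\quad\Longrightarrow\quad\mathcal P_I\ne\emptyset.\tag{5}$$

(a) Suppose that $a,b$ violate the claim, and take $\Omega$ as above with $\mathcal S=\mathcal C(\mathcal L)$. Choose modes $q,q'$ from $\mathcal L$ whose cells contain $a,b$, respectively. Take $\varepsilon$ small enough for both (5) and Lemma 1.

On $\partial\Omega$ we have $\min_iH_i=0$. Thus $\partial\Omega$ lies in finitely many hyperplanes and is covered by the open sets $\{H_i<\varepsilon\}$. Fact (F3) gives a continuous $\varphi:\partial\Omega\to\Delta$ with at most $n$ nonzero coordinates, such that $\varphi_i(x)>0$ implies $H_i(x)<\varepsilon$.

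By (5) and faithfulness, the obstacles in the support of $\varphi(x)$ have a common point. Hence $T(x,\theta)=\varphi(x)$ satisfies both conditions of Lemma 1, which is impossible.

(b) Suppose that a component $\Omega$ of $\mathcal C$ is contained in $\bigcup_i\mathcal P_i$. Its closure is then compact and lies in that union. On $\overline\Omega$, define $\varphi(x)\in\Delta$ by normalizing the numbers

$$\frac{(\varepsilon-H_i(x))_+}{(\varepsilon-H_i(x))_++\operatorname{dist}(x,\mathcal O_i)}.$$

The $i$th number is positive exactly when $H_i(x)<\varepsilon$. It is at most one, with equality exactly on $\mathcal O_i$.

By (5), faithfulness and Helly's theorem, the obstacles in the support of $\varphi(x)$ have a common point. By (4), $g\circ\varphi$ maps $\overline\Omega$ into $\mathcal O$.

If $x\in\partial\Omega\subseteq\mathcal O$ and $i$ maximizes $\varphi_i(x)$, both $x$ and $g(\varphi(x))$ belong to $\mathcal O_i$. The linear homotopy from the identity to $g\circ\varphi$ therefore keeps $\partial\Omega$ inside $\mathcal O$. It follows that $g\circ\varphi$ has degree one at every point of $\Omega$, and so attains that point. This contradicts $\Omega\cap\mathcal O=\emptyset$.

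(c) Take the bounding barriers, together with the certificates of all inclusion-minimal sets $I$ with $\mathcal O_I=\emptyset$ and $|I|\le n$. These sets form an antichain, so $\sum_I\binom M{|I|}^{-1}\le1$ by [22]. There are therefore at most $\max_{k\le n}\binom Mk$ of them. The size is at most $2nM+(n+1)\max_{k\le n}\binom Mk=N-2M$. ∎

The library $\mathcal L^0$ does not depend on the initial state or the goal. Adding one mode for each of these points gives at most $N$ barriers and preserves the feasibility of the task.

### C. Length of an Itinerary

**Theorem 2 (Shape-Independent Diameter).** *For $M$ compact convex obstacles in $\mathbb R^n$, $n\ge2$, and any describing families $\mathcal H_i$, two modes whose cells lie in the same component of $\mathcal C$ are joined by an itinerary of length at most $J$.*

*Proof.* Let the modes be $q,q'$, and choose $a\in\mathcal C_q$ and $b\in\mathcal C_{q'}$.

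*Step 1: the bound $2(N+1)^n$.* Add $q,q'$ to $\mathcal L^0$. By Theorem 1, this library contains an itinerary from $q$ to $q'$. In a shortest one, the cells with even indices are pairwise disjoint. Each contains an open region of the arrangement of the library's hyperplanes. There are at most $\sum_{k=0}^n\binom Nk\le(N+1)^n$ such regions, which proves the bound.

*Step 2: the bound $(3M)^{2M}$ for $n<M$.* For each permutation $\pi$ of $[M]$, form a library $\mathcal L^\pi$ from:

- the bounding barriers and the barriers of $q,q'$;
- the certificate of each initial segment $I=\{\pi(1),\dots,\pi(k)\}$ with $\mathcal O_I=\emptyset$.

This library has size at most $(3n+3)M$. By the arithmetic-geometric mean inequality, it supplies at most $(3n+3)^M$ modes. All permutations together supply at most

$$M!\,(3n+3)^M\le(3M)^{2M}$$

modes. It suffices to show that $a,b$ are connected in $\mathcal S=\bigcup_\pi\mathcal C(\mathcal L^\pi)$. Note that no cell in this union mixes libraries.

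Suppose otherwise, and take the corresponding bounded component $\Omega$ of $\mathcal S$. Choose $\varepsilon>0$ as in Lemma 1, small enough that every certificate has maximum at least $\varepsilon$ everywhere. Let $H_i^\pi$ be the functions of Definition 2 for $\mathcal L^\pi$.

For each $x\in\partial\Omega$ and each $\pi$, some $H_i^\pi(x)$ is nonpositive. Normalizing the numbers $(\varepsilon-H_i^\pi(x))_+$ over $i$ thus gives a continuous map $\varphi^\pi:\partial\Omega\to\Delta$. Next, define continuous weights $\omega_\pi(\theta)$ by normalizing

$$\Big(\eta-\max_{k\le l}\big(\theta_{\pi(l)}-\theta_{\pi(k)}\big)\Big)_+$$

over $\pi$. This is possible because a permutation that sorts $\theta$ in decreasing order gives the value $\eta$. Set

$$T(x,\theta)=\sum_\pi\omega_\pi(\theta)\,\varphi^\pi(x).$$

Let $\theta=T(x,\theta)$. If $\theta_i>0$, then $H_i^\pi(x)<\varepsilon$ for some $\pi$. Every library contains $q,q'$, so condition 1 of Lemma 1 holds.

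For condition 2, let $w_I(\theta)>\eta$. A permutation that places an index outside $I$ before an index in $I$ has weight zero. Hence $I$ is an initial segment of every permutation with positive weight.

If $\mathcal O_I$ were empty, the libraries of all these permutations would contain the same certificate for $I$. One barrier of that certificate, belonging to some $i\in I$, is at least $\varepsilon$ at $x$. Then $\varphi_i^\pi(x)=0$ for all these permutations, and so $\theta_i=0$. This contradicts $\theta_i\ge w_I(\theta)>0$. Thus $\theta$ is consistent, and $T$ contradicts Lemma 1.

*Step 3: the case $n\ge M$.* We first show that a segment $x(s)$, $s\in[0,1]$, contained in $\mathcal C$ is covered by an itinerary with at most $M+1$ cells.

For each $i$, the nonempty sets $\{s:h(x(s))>0\}$, $h\in\mathcal H_i$, cover $[0,1]$. Each is a relatively open interval containing an endpoint. By compactness, one interval containing $0$ and one containing $1$ already cover $[0,1]$, and they overlap at some $s_i$. Switching the barrier of obstacle $i$ at $s_i$ gives the required itinerary.

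Since $M\le n$, there is a direction $d\ne0$ with $\nabla h_{q,i}^\top d\ge0$ for all $i$. Thus $\mathcal C_q$ is unbounded, and so is $\mathcal C_{q'}$. Choose a point in each cell outside a cube containing $\mathcal O$. As $n\ge2$, these points are joined by at most three segments outside the cube. The resulting itinerary has length at most $3M+4\le(3M)^{2M}$. ∎

**Corollary 1 (Planar Case).** *If $n=2$ and $\mathcal H_i$ contains all barriers nonpositive on $\mathcal O_i$, the length in Theorem 2 can be taken to be at most $N+2=O(M^2)$.*

*Proof.* Use the library from Step 1. For small $\varepsilon>0$, a path from $a$ to $b$ avoids the polygons $\{H_i\le\varepsilon\}$, which have at most $N$ vertices in total. Take a shortest path avoiding their interiors. Near any point other than a polygon vertex, the admissible set is an intersection of half-planes, so the path is locally straight. It therefore has at most $N+1$ segments. Each segment can be strictly separated from every $\mathcal O_i$, and hence lies in one cell. Add $q$ and $q'$ at the ends. ∎

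**Corollary 2 (Computation).** *Suppose that the obstacles are given by finitely many rational inequalities and that $x_0,\bar x\in\mathcal C$ are rational. One can decide whether $x_0\in\mathcal C_*$, and find an itinerary if so, in time $M^{O(M)}$ times a polynomial in the input length. The degree of the polynomial is independent of $M$ and $n$.*

*Proof.* Normalizing the gradients does not change the cells, so it can be omitted. Bounding barriers and certificates are found by deleting inequalities one at a time, while boundedness or infeasibility persists. Each test uses linear programming, and (F1) and (F2) bound the sizes of the resulting minimal sets. For $n<M$, test the cells of Step 2 for pairwise intersection and search the resulting graph. For $n\ge M$, use the explicit construction of Step 3. ∎

### D. Switching Logic

Fix a mode $\bar q$ with $\bar x\in\mathcal C_{\bar q}$. Given $x_0\in\mathcal C$, initialize the controller as follows.

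**Algorithm 1 (Initialization).**

1. If $x_0\in\mathcal C_{\bar q}$, set $q_0=\bar q$. Otherwise choose any mode $q_0$ with $x_0\in\mathcal C_{q_0}$.
2. Add $q_0,\bar q$ to $\mathcal L^0$ and find a shortest itinerary $q_0,\dots,q_\ell=\bar q$ in this library. If there is none, report that the task is infeasible.
3. For each $\xi<\ell$, choose a target $\hat x_\xi\in\mathcal C_{q_\xi}\cap\mathcal C_{q_{\xi+1}}$. Let $\rho_\xi$ be half the smallest value at $\hat x_\xi$ of the barriers of these two modes.
4. Set $\hat x_\ell=\bar x$ and start with $\xi=0$.

The auxiliary state $\xi$ is constant during flows and obeys $\xi^+=\xi+1$ at jumps. The flow and jump sets are

$$\begin{aligned}
\mathcal F&=\{(x,\xi):\xi=\ell\ \text{ or }\ \|x-\hat x_\xi\|\ge\rho_\xi\},\\
\mathcal J&=\{(x,\xi):\xi<\ell\ \text{ and }\ \|x-\hat x_\xi\|\le\rho_\xi\}.
\end{aligned}\tag{6}$$

Barriers have unit gradients, so every barrier of the next mode is at least $\rho_\xi>0$ when a jump occurs.

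### E. Subproblem Controller Design

Following [4], use $V_\xi(x)=\frac12\|x-\hat x_\xi\|^2$ and rates $\alpha\ge\gamma>0$. Require the input to satisfy

$$\dot V_\xi\le-2\gamma V_\xi,\qquad \dot h_{q_\xi,i}\ge-\alpha h_{q_\xi,i}\quad(i\in[M]).\tag{7}$$

These constraints are compatible throughout the active cell. Indeed, the locally Lipschitz feedback

$$u=-G(x)^\dagger\big(f(x)+\gamma(x-\hat x_\xi)\big)\tag{8}$$

gives $\dot V_\xi=-2\gamma V_\xi$. For each active barrier, it gives $\dot h=-\gamma h(x)+\gamma h(\hat x_\xi)>-\alpha h(x)$.

**Theorem 3 (Safe Stabilization).** *Consider the fully actuated system (2) with $M$ compact convex obstacles. Use Algorithm 1, the logic (6), and any feedbacks that are locally Lipschitz and satisfy (7) on the active cells, such as (8). The initialization succeeds exactly when $x_0\in\mathcal C_*$. In that case, the controller uses at most $N$ barriers, and every maximal solution exists for all time, remains in $\mathcal C$, makes at most $J$ jumps and converges to $\bar x$. Under this initialization, $\bar x$ is Lyapunov stable.*

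*Proof.* The claims about initialization and library size follow from Theorem 1. Applying Theorem 2 to the polytopes $\mathcal P_i$, described by the library itself, gives $\ell\le J$.

During a flow starting at time $t_0$, (7) yields

$$\|x(t)-\hat x_\xi\|\le e^{-\gamma(t-t_0)}\|x(t_0)-\hat x_\xi\|,\qquad h(x(t))\ge e^{-\alpha(t-t_0)}h(x(t_0))>0$$

for every active barrier. The state is therefore bounded and stays in the active cell. If $\xi<\ell$, a jump must occur in finite time, and it occurs inside the next cell. In the last mode, the state converges to $\bar x$. For $x_0$ in the neighborhood $\mathcal C_{\bar q}$ of $\bar x$, we have $\ell=0$, and the first estimate proves stability. ∎

## IV. Backstepping the Hybrid Control Solution

The itinerary depends only on the geometry, so it can also be used for (3). We adapt barrier backstepping [23], together with the gain reset at jumps used in [4]. A single error term serves all $M$ barriers.

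### A. Subproblem Controller Design

Let $r\ge1$ and fix the active target $\hat x$. Put $e_0=x-\hat x$, $\lambda_0=1$ and $v_0=-G_0^\dagger(f_0+\gamma e_0)$. Given positive gains $\lambda_j$, define for $j=1,\dots,r$

$$\begin{aligned}
e_j&=z_j-v_{j-1},\qquad c_j=\gamma+\frac{\lambda_j}{\lambda_{j-1}}\big(1+\|G_{j-1}\|^2\big),\\
v_j&=G_j^\dagger\big(\dot v_{j-1}-f_j-c_je_j\big).
\end{aligned}\tag{9}$$

Here $\dot v_{j-1}$ is the derivative along (3), which is a smooth function of $z_0,\dots,z_j$. Apply $u=v_r$.

At the initial time and after each jump, set successively

$$\lambda_j=\max\Big\{1,\ \frac{2r\|e_j\|}{\min_i h_{q_\xi,i}(x)}\Big\},\qquad j=1,\dots,r,\tag{10}$$

and hold these values during the flow. The rule is well defined because $e_j$ depends only on the earlier gains.

### B. Stabilization Guarantees

**Theorem 4.** *Consider the smooth, fully actuated system (3), with Algorithm 1 and (6), (9), (10). For every $x_0\in\mathcal C_*$ and all initial values of $z_1,\dots,z_r$, every maximal solution exists for all time, keeps $x$ in $\mathcal C$ and makes at most $J$ jumps. It converges to the equilibrium defined by $\bar z_0=\bar x$ and $\bar z_{j+1}=-(G_j^\dagger f_j)(\bar z_0,\dots,\bar z_j)$, $j<r$. Under this initialization, the equilibrium is Lyapunov stable.*

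*Proof.* With $c_0=\gamma$ and $e_{r+1}=0$, the errors obey $\dot e_j=-c_je_j+G_je_{j+1}$. Let $S=\sum_{j=1}^r\|e_j\|/\lambda_j$. Since $1+s^2\ge s$, the coupling terms telescope, and

$$\dot S\le-\gamma S-\|G_0\|\,\|e_1\|$$

almost everywhere. For every active barrier $h$, it follows that

$$\frac d{dt}(\|e_0\|+S)\le-\gamma(\|e_0\|+S),\qquad \frac d{dt}(h-S)\ge-\gamma(h-S).$$

Rule (10) gives $S\le h/2$ at the start of each flow. Thus $h>S\ge0$ throughout the flow, and all errors decay exponentially.

For fixed gains, the triangular map from $(z_0,\dots,z_r)$ to $(e_0,\dots,e_r)$ is a global diffeomorphism. The state is therefore bounded during each flow, and each of the $\ell$ jumps occurs in finite time. In the last mode, the state converges to the unique point with zero errors. This point is an equilibrium, so every $\dot v_j$ vanishes there, and (9) gives the stated formula.

For initial states sufficiently close to this equilibrium, $\ell=0$ and (10) successively gives $\lambda_j=1$. The first differential inequality then proves stability. ∎

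## V. Moving Obstacles

Let each obstacle be a nonempty bounded polytope

$$\mathcal O_i(t)=\{x:h(t,x)\le0\text{ for all }h\in\mathcal H_i\},\qquad t\in[0,t_f],\tag{11}$$

where $\mathcal H_i$ is a finite family of functions affine in $(t,x)$, with unit gradients in $x$. This includes translation at constant velocity. Write $\mathcal C_t$ and $\mathcal C_t(\mathcal L)$ for the safe sets at time $t$. A *safe motion* is a continuous curve with $x(t)\in\mathcal C_t$ for all $t$. No speed limit is imposed.

**Theorem 5.** *For the obstacles (11), let $a\in\mathcal C_0$ and $b\in\mathcal C_{t_f}$. There is a library $\mathcal L$ of size at most*

$$(2n+2)\Big(M+\sum_{k=1}^{n+1}\binom Mk\Big)$$

*such that, if a safe motion from $a$ to $b$ exists, one exists with $x(t)\in\mathcal C_t(\mathcal L)$ for all $t$.*

*Proof.* Take the bounding barriers, a mode containing $a$ at time $0$, and a mode containing $b$ at time $t_f$. For each $I$ with $|I|\le n+1$, consider the polyhedron in $\mathbb R^{n+1}$ defined by all inequalities of the obstacles in $I$.

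If it is empty, add at most $n+2$ inequalities that certify this. Otherwise, linear programming duality shows that each finite endpoint of its projection onto the time axis is enforced by at most $n+1$ inequalities. Add these. The resulting library has the stated size and is faithful to order $n+1$ at every time.

Let $x(\cdot)$ be a safe motion from $a$ to $b$. Let $Y_t$ be the part of $\mathcal C_t(\mathcal L)$ lying in the component of $x(t)$ in $\mathcal C_t$. By Theorem 1(a) and (b), $Y_t$ is nonempty and path connected.

If $y\in Y_s$, then $y\in Y_t$ for all $t$ near $s$. Indeed, both safe sets are open in time and state, so a compact safe path from $y$ to $x(s)$, extended to $x(t)$, remains safe at time $t$.

Compactness now gives times $0=t_0<\dots<t_p=t_f$ and points $y_1,\dots,y_p$ with $y_j\in Y_t$ throughout $[t_{j-1},t_j]$. Put $y_0=a$ and $y_{p+1}=b$. For $j=0,\dots,p$, join $y_j$ to $y_{j+1}$ by a path in $Y_{t_j}$. This path stays in $\mathcal C_t(\mathcal L)$ for $t$ near $t_j$. Traverse it during a short time interval containing $t_j$, and remain stationary between these intervals. ∎

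By openness, the motion can be taken smooth. System (2) then follows it with $u=G^\dagger(\dot x-f)$.

## VI. Worst-Case Results

We now construct a tunnel whose straight pieces are indexed by a counter with $n$ digits. Each digit selects one obstacle from its own group, and the $n$ selected obstacles surround that piece of the tunnel.

### A. Lower Bounds

**Theorem 6.** *For all $n,k\ge2$, there are $M=nk+2$ bounded convex polytopes in $\mathbb R^n$ and points $a,b$ connected in $\mathcal C$ with the following properties.*

*(a) No path from $a$ to $b$ in $\mathcal C$ is covered by fewer than $k^n$ convex subsets of $\mathcal C$.*

*(b) If the obstacles are enclosed in convex polyhedra, one per obstacle, whose complement still connects $a$ to $b$, these polyhedra have at least $nk^n$ defining inequalities in total.*

*Proof.* *Step 1: the counter.* Put $K=k^n$ and $W=4nK^2$. For $\tau\in\{1,\dots,K-1\}$, let $\nu(\tau)$ be the number of trailing zeros of $\tau$ in base $k$. For $c\in\{0,\dots,n-1\}$, define

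$$\Psi_c(t)=\sum_{\tau=1}^{K-1}\kappa_{c,\tau}(t-\tau)_+,\qquad
\kappa_{c,\tau}=\begin{cases}-(n-1)W^c,&\nu(\tau)=c,\\ W^{\nu(\tau)},&\nu(\tau)\ne c.\end{cases}$$

Then $\sum_c\Psi_c=0$. For $s\in\{0,\dots,K-1\}$, let $A_{c,s}$ be the affine function that agrees with $\Psi_c$ on $[s,s+1]$. We have

$$\Psi_c(t)-A_{c,s}(t)=\sum_{\tau\text{ strictly between }s+1/2\text{ and }t}\kappa_{c,\tau}|t-\tau|.\tag{12}$$

Let $d_c(s)$ be the coefficient of $k^c$ in the base-$k$ expansion of $s$. Define the convex functions

$$\psi_{c,j}=\max\{A_{c,s}:d_c(s)=j\},\qquad j=0,\dots,k-1.$$

*Step 2: two estimates.* First, we claim that

$$\psi_{c,j}\ge\Psi_c\quad\text{on }[0,K].\tag{13}$$

Let $t\in[s',s'+1]$. The claim is immediate if $d_c(s')=j$. Otherwise, let $s$ be the integer closest to $s'$ that has $d_c(s)=j$ and the same digits as $s'$ above position $c$.

The endpoint $\tau_0$ of $[s,s+1]$ facing $t$ has $\nu(\tau_0)=c$. Every term in (12) has $\nu(\tau)\le c$ and $|t-\tau|\le|t-\tau_0|$. The sum is therefore at most

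$$|t-\tau_0|\big(-W^c+KW^{c-1}\big)\le0,$$

which proves (13).

Second, if $s\ne s'$ and $d_c(s)=d_c(s')$, then

$$\Psi_c(t)-A_{c,s}(t)\ge\tfrac14\qquad\text{for }t\in[s'+\tfrac14,s'+\tfrac34].\tag{14}$$

If the digits above position $c$ agree, all terms of the nonempty sum (12) have $\nu(\tau)<c$, and each is at least $1/4$. Otherwise, some term has $\nu(\tau)>c$. The sum is then at least

$$\tfrac14W^{c+1}-(n-1)K^2W^c=K^2W^c\ge\tfrac14.$$

*Step 3: the obstacles.* Write $x=(t,y_0,\dots,y_{n-2})$, and abbreviate $y_{n-1}=-\sum_{c\le n-2}y_c$. Choose $R$ larger than $n(1+|\psi_{c,j}(t)|)$ for all $c,j$ and $t\in[0,K]$. Put $\mathcal B=[0,K]\times[-R,R]^{n-1}$. For a small $\delta$ with $0<\delta\le1/(8n+8)$, define

$$\mathcal O_{c,j}=\{x\in\mathcal B:y_c\ge\psi_{c,j}(t)+\delta\}.$$

Add the two caps $[-1,0]\times[-R,R]^{n-1}$ and $[K,K+1]\times[-R,R]^{n-1}$.

A safe point of $\mathcal B$ has $y_c<R/n$ for every $c$. Since $\sum_cy_c=0$, it also has $|y_c|<R$. Hence $\partial\mathcal B\subseteq\mathcal O$, and every connected safe set that meets $\mathcal B$ lies inside it.

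Let $\sigma(t)=(t,\Psi_0(t),\dots,\Psi_{n-2}(t))$. By (13), this curve is safe for $0<t<K$. Take $a=\sigma(1/8)$ and $b=\sigma(K-1/8)$.

Consider the $2K$ values $t=s+\frac14$ and $t=s+\frac34$. Call the safe part of $\mathcal B$ at each such value a *gate*. Every safe path from $a$ to $b$ meets every gate. By (14), $\psi_{c,d_c(s)}(t)=\Psi_c(t)$ at these values. A point of the gate thus has $y_c-\Psi_c(t)<\delta$ for all $c$. These differences sum to zero, so

$$|y_c-\Psi_c(t)|<n\delta\qquad\text{for all }c.\tag{15}$$

*Step 4: proof of (a).* A convex safe set that meets three gates contains collinear points in three consecutive gates. Exactly one integer $\tau$ lies between the first and last of these gates, and $\kappa_{0,\tau}\ne0$. The three corresponding points of $\sigma$ are therefore not collinear.

There are finitely many such triples, so (15) excludes collinear gate points once $\delta$ is small enough. Each convex safe set then meets at most two of the $2K$ gates. At least $K$ sets are needed.

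*Step 5: proof of (b).* Take a path that avoids the enclosing polyhedra. For each $s$, let $x_s$ be a point of the path in the gate $t=s+\frac14$.

Fix $c,j$ and distinct $s,s'$ with $d_c(s)=d_c(s')=j$. Any $s''$ with $d_c(s'')=j$ differs from at least one of $s,s'$. By (14) and (15), the midpoint of $x_s$ and $x_{s'}$ satisfies

$$y_c-A_{c,s''}(t)\ge\tfrac18-n\delta\ge\delta.$$

This midpoint therefore belongs to $\mathcal O_{c,j}$. No affine inequality valid on $\mathcal O_{c,j}$ can be violated at both $x_s$ and $x_{s'}$.

Each of the $k^{n-1}$ points $x_s$ with $d_c(s)=j$ violates some inequality of the polyhedron enclosing $\mathcal O_{c,j}$. That polyhedron thus needs at least $k^{n-1}$ inequalities. Summing over the $nk$ pairs $(c,j)$ completes the proof. ∎

### B. Comparison with the Upper Bounds

*Barriers.* For $M\ge2n+2$, take $k=\lfloor(M-2)/n\rfloor\ge M/(2n)$, repeating obstacles if necessary. By Theorems 1 and 6, the worst-case number of inequalities needed to preserve a given feasible task lies between

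$$n\Big(\frac M{2n}\Big)^n\qquad\text{and}\qquad3(n+1)\Big(\frac{eM}n\Big)^n.$$

For fixed $n$, it is $\Theta(M^n)$.

*Jumps.* A safe trajectory that starts at $a$ and converges to $b$ crosses every gate. Any controller that keeps $x$ in one convex safe set between jumps must therefore make at least $k^n-1$ jumps. For this class of controllers, the optimal worst-case number of jumps satisfies the following bounds.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $n=2$ | $\Omega(M^2)$ | $O(M^2)$ |
| Fixed $n\ge3$ | $\Omega(M^n)$ | $O(M^{n^2})$ |
| Unrestricted $n$ | $2^{\Omega(M)}$ | $2^{O(M\log M)}$ |

The first row uses the itinerary of Corollary 1 in Algorithm 1. The last lower bound uses $k=2$ and $n=\lfloor M/2\rfloor-1$.

*Moving obstacles.* Perform the construction in $\mathbb R^{n+1}$, omit the caps, and read $t\in[1/8,K-1/8]$ as time. This gives $(n+1)k$ deforming polytopes of the form (11). The curve $\sigma$ is a safe motion, and every safe motion with the same endpoints meets all gates. Step 5 shows that $(n+1)k^{n+1}$ barriers are necessary. The order $M^{n+1}$ in Theorem 5 is therefore optimal for the class (11).

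## VII. Conclusion

For fully actuated systems without input bounds, half-space CLF-CBF control is complete among arbitrarily overlapping compact convex obstacles. Its numbers of barriers and jumps can be bounded independently of curvature, facet count and clearance. In fixed dimension, the worst-case number of barriers is $\Theta(M^n)$ for static obstacles and $\Theta(M^{n+1})$ for the moving polytopes of Section V. For static obstacles, the number of jumps is also bounded by a function of $M$ alone.

Unlike the single-polytope design of [4], the controller requires a graph search at initialization. Its safety margins still shrink in narrow passages. Two questions remain open: whether $O(M^n)$ jumps suffice for every fixed $n\ge3$, and what bounds hold under input constraints.
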